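# Adaptive threshold sampling for many objectives: one pass costs a factor log log d

Claude

*Autonomous unpublished manuscript*

## Abstract

A sample often has to serve many queries at once. If the data are known in advance, the best inclusion probabilities solve a convex program. A sampler reading a stream must discard records before it knows which queries will be hard. We determine how much memory this costs.

For the largest of $d$ variances, $\Theta(k\log\log d)$ stored records are necessary and sufficient for a one-pass unbiased sampler to match the best sample of expected size $k$ chosen with hindsight. The same holds for the largest eigenvalue of a $d\times d$ covariance matrix. The upper bound extends to every symmetric norm of the variances or of the eigenvalues. For the $\ell_p$ norm of the variances the answer is $\Theta(k\log p)$ when $4\le p\le\log d$. In contrast, samplers whose inclusion probabilities ignore the order of arrival, such as multi-objective sampling, need $\Omega(k\sqrt d)$ records for the largest variance.

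Our sampler uses adaptive thresholds, obeys a hard budget, and has uncorrelated weights. The norm and the stream are fixed before sampling begins, and the bounds count stored records. Given bounds $n$ and $\Delta$ on the length and dynamic range of the stream, the remaining state can be limited to $\mathrm{poly}(d,\log n\Delta)$ real numbers, by a method that is not time efficient.

## 1 Introduction

A system that keeps a weighted sample of a stream has three decisions to make:

- Which records deserve a high inclusion probability
- Which records to give up when memory is full
- How to weight the records that survive

Ting's adaptive threshold sampling [16] deals with the third decision. It gives conditions under which a sample drawn with data dependent thresholds may be analyzed as an independent one. Part of its motivation is that a general purpose system cannot choose good probabilities beforehand, because it has not yet seen the data. This leaves a basic question. How close can adaptive thresholds come to the design one would have chosen after seeing everything?

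For one objective the answer is known. Priority sampling [9] needs just one extra record to match the optimal total variance [15], and VarOpt [7] needs none. For several objectives, the offline problem is the multivariate allocation problem of survey sampling [5]. The usual streaming method is multi-objective sampling [8, 6], which takes the union of one coordinated sample per objective. Its guarantees compare it with those separate samples, and the best joint design can be far smaller than their union. For stratified samples that are uniform within each of $r$ strata, Nguyen et al. [13] prove a variance gap of $\Omega(r)$ between streaming and offline sampling at equal memory. We are not aware of tight bounds for general designs with overlapping objectives.

We give such bounds. For the largest of $d$ variances, the number of records needed to match the best sample of size $k$ is as follows.

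| Class of one-pass samplers | Records |
|---|---|
| Inclusion probabilities independent of arrival order | $\Omega(k\sqrt d)$ |
| Inclusion probabilities ordered by weights fixed on arrival | $\Omega(k\log d/(\log\log d)^2)$ |
| Unrestricted | $\Theta(k\log\log d)$ |

Thus knowing the data in advance is worth very little, but it is worth more than a constant factor. The table also shows that the ability to revise each item's threshold separately gives an exponential improvement in the overhead.

The sampler has two parts. An entry rule gives each item a provisional inclusion probability, and may overspend by a factor $\rho$ that is polylogarithmic in $d$. A thinning rule then charges each item a price for memory that is *proportional to its age*. We show that this reduces an overhead of $\rho$ to $O(\log\rho)$. The lower bound forces any sampler to protect items of about $\log\log d$ different ages at once.

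Several ingredients are borrowed. The entry rule is a potential method of the kind used for online load balancing and covering [2, 3]. Prices that grow with waiting time are familiar from rent-or-buy problems [11]. Our treatment of eigenvalues uses Rademacher–Menshov chaining, which Price and Xun [14] applied to streaming PCA. Unbiasedness is proved by the leave-out argument of [9, 16].

Section 2 sets up the problem and states the main result. Sections 3 to 5 construct the sampler, and section 6 applies it to specific criteria. Section 7 proves the lower bounds, and section 8 limits the side information. Table 1 lists the main symbols. We write $\log$ for the base 2 logarithm.

| Symbol | Meaning |
|---|---|
| $A_i$ | Matrix of item $i$, typically $x_ix_i^T$ |
| $N,\ \mathcal K$ | Criterion and its dual set |
| $\mathrm{OPT}_k$ | Best loss with expected size $k$ |
| $r_i,\ p_i$ | Entry rate and current rate |
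| $R_i,\ \tau_i,\ Z_i$ | Priority, threshold, inclusion indicator |
| $\Phi,\ \rho$ | Potential and its roughness |
| $\gamma,\ \theta_i$ | Variance target and price of memory |

Table 1: Table of symbols

## 2 Basic sampling design

Item $i$ consists of a record and a nonzero positive semidefinite (PSD) $d\times d$ matrix $A_i$. The main case is $A_i=x_ix_i^T$, where $x_i$ holds the item's values for $d$ objectives. The stream does not depend on the sampler's random choices.

A *one-pass sampler* holds a subset of the records seen so far and cannot recover a discarded record. It may keep side information, for which the lower bounds do not charge. On request it outputs weights $W_i$ that vanish outside the sample and satisfy $\mathbb EW_i=1$. Put

$$\Sigma=\sum_i \mathrm{Var}(W_i)\,A_i .$$

This matrix governs the estimates $\sum_{i\in S}W_ix_i$, where the subset $S$ is specified later by a predicate on the records. If the weights are uncorrelated, every such estimate has covariance $\preceq\Sigma$. For arbitrary weights, the covariance averaged over a uniformly random $S$ is $\succeq\Sigma/4$.

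### 2.1 Criteria and the hindsight optimum

Write $\langle\lambda,V\rangle=\mathrm{tr}(\lambda V)$. A *criterion* is a function

$$N(V)=\max_{\lambda\in\mathcal K}\langle\lambda,V\rangle$$

on PSD matrices, where $\mathcal K$ is a compact convex set of PSD matrices with a positive definite member. It is monotone, homogeneous and subadditive. The *loss* of a sampler is $N(\Sigma)$. By the preceding paragraph, this is within a factor 4 of a lower bound on the criterion for the worst subset, and it is an upper bound when the weights are uncorrelated.

A criterion is *symmetric* if $N(V)=\|v\|$, where $v$ is either the diagonal of $V$ or its vector of eigenvalues, and the norm is invariant under permutations and sign changes. Examples include the largest variance, the sum of the $r$ largest variances, the largest eigenvalue, and the Schatten norms used in optimal design [12].

For $q\in(0,1]^n$ let

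$$V(q)=\sum_i(1/q_i-1)A_i,\qquad \mathrm{OPT}_k=\inf\Big\{N(V(q)):\sum_iq_i\le k\Big\}.$$

An item with inclusion probability $q_i$ has $\mathrm{Var}(W_i)\ge1/q_i-1$ by Cauchy–Schwarz, and independent Horvitz–Thompson sampling attains this. So $\mathrm{OPT}_k$ is the optimal loss over all unbiased designs of expected size at most $k$. It never decreases as the stream grows. Replacing $q_i$ by $\min\{1,cq_i\}$ shows that

$$\mathrm{OPT}_{ck}\le \mathrm{OPT}_k/c\qquad(c\ge1).\tag{1}$$

### 2.2 Main result

**Theorem 1.** *Let $k\ge1$ be an integer and $d\ge16$.*

*(a) For every symmetric criterion there is a one-pass sampler that never holds more than $O(k\log\log d)$ records, has uncorrelated weights, and has loss at most $\mathrm{OPT}_k$ after every item of every stream. For the $\ell_p$ norm of the diagonal, $O(k\log 2p)$ records suffice for all $d$. The implied constants are absolute.*

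*(b) Let the criterion be the largest diagonal entry or the largest eigenvalue. For every one-pass sampler that holds at most $K$ records in expectation at all times, there is a stream of rank one matrices on which $\mathrm{OPT}_k>0$ and the loss is at least*

$$\frac{k}{32K}\Big\lfloor\tfrac12\log\log d\Big\rfloor\,\mathrm{OPT}_k .$$

*For the $\ell_p$ norm of the diagonal with $4\le p\le\log d$, the corresponding factor is $\Omega(k\log p/K)$.*

## 3 Certificates and potentials

The sampler will guess a variance target and double it only when it can prove the guess too small. Both of its proofs use the following form of weak duality. We write $\Lambda\le bN$ when $\langle\Lambda,V\rangle\le bN(V)$ for all PSD $V$.

**Lemma 2 (Certificate).** *Let $\Lambda\le bN$ be PSD. If numbers $u_i\in[0,1]$ satisfy $u_i^2\le\langle\Lambda,A_i\rangle$, then $\sum_iu_i\le k+b\,\mathrm{OPT}_k$.*

*Proof.* For $q_i\in(0,1]$ we have $u_i\le2u_i-u_i^2\le q_i+u_i^2(1/q_i-1)$. Summing gives $\sum_iu_i\le\sum_iq_i+bN(V(q))$. □

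The criterion enters the memory bound through a single number.

**Definition 3 (Potential).** *A potential for $N$ is a convex, continuously differentiable function $\Phi$ on PSD matrices with $\Phi(0)=0$, together with constants $\alpha,\beta>0$ such that:*

1. *$\Phi(V)\le2$ implies $N(V)\le\alpha$.*
2. *For every chain $0\preceq V_1\preceq\dots\preceq V_s$ on which $\Phi\le2$, there is a PSD matrix $\Lambda\le\beta N$ with $\Lambda\succeq\nabla\Phi(V_t)$ for all $t$.*

*Its roughness is $\rho=\lceil\alpha\beta\rceil$.*

Every criterion has a potential. Let $\lambda_0$ maximize the determinant over $\mathcal K$. The first order condition gives $\mathrm{tr}(\lambda_0^{-1}\lambda)\le d$, so

$$\lambda\preceq d\lambda_0\qquad\text{for all }\lambda\in\mathcal K.\tag{2}$$

Hence $\Phi(V)=\langle\lambda_0,V\rangle$ is a potential with $\alpha=2d$ and $\beta=1$. Section 6 gives much better ones.

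**Theorem 4 (Logarithmic overhead).** *If $N$ has a potential of roughness $\rho$, then there is a one-pass sampler that never holds more than $O(k\log2\rho)$ records, has uncorrelated weights, and has loss at most $\mathrm{OPT}_k$ after every item.*

The next two sections prove this theorem.

## 4 Sampling design

We first assign each item a *rate* $p_i\in(0,1]$ that can only decrease. Rates are deterministic functions of the stream. They are defined for all items that have arrived, whether or not their records are still held. Call $\sum_ip_i$ the *mass*, and set

$$T=2\rho+10,\qquad H=\sum_{a=1}^T\frac1a,\qquad M=24Hk .$$

The first $2k$ items receive rate 1. The rest of the stream is processed in *phases*, each with a target $\gamma$. The first target is the minimum of $N(A_i)$ over the first $2k$ items. It is at most $\mathrm{OPT}_k$, since any feasible $q$ gives one of these items a probability of at most $1/2$. The target doubles whenever a phase ends.

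```
Algorithm 1  Rates, after the first 2k items

NewPhase:  Y ← 0,  t ← 0,  η ← γ/(kTH),  all ages ← 0

call NewPhase
for each arriving item i do
    solve (3) for u_i
    p_i ← r_i = min{1, 2ρ u_i},  age_i ← 0
    Y ← Y + (1/u_i − 1) A_i / (2βγ)
    if Φ(Y) > 1 then γ ← 2γ, NewPhase
    while mass > M do                       // one round
        for all j: age_j ← age_j + 1,  θ_j ← η · age_j
        choose a legal λ and apply (4) to all rates
        t ← t + 1
        if t = T then γ ← 2γ, NewPhase
    end while
end for
```

The mass never exceeds $M+1$. For use in section 8, the analysis also allows extra rounds, provided each begins with mass greater than $M/2$.

### 4.1 Entry

An arriving item is given a number $u_i\in(0,1)$ that solves

$$u_i=2k\left[\Phi\Big(Y+\frac{1/u_i-1}{2\beta\gamma}A_i\Big)-\Phi(Y)\right].\tag{3}$$

A solution exists by continuity. The right side vanishes at $u_i=1$. For small $u_i$ it exceeds $2k$, by property 1 and because $\Phi(Y)\le1$.

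**Lemma 5 (Entry).** *The items that enter during a phase satisfy*

$$\sum_ir_i\le6\rho k,\qquad N\Big(\sum_i(1/r_i-1)A_i\Big)\le\gamma .$$

*If the phase ends because $\Phi(Y)>1$, then $\mathrm{OPT}_k>\gamma$.*

*Proof.* Equation (3) telescopes to $\sum_iu_i=2k\Phi(Y)$. Since $\Phi(Y)\le1$ before each arrival, $\sum_iu_i\le2k+1$ and $\Phi(Y)\le2$ throughout. This gives the first bound. Property 1 gives $N(\sum_i(1/u_i-1)A_i)\le2\rho\gamma$. The second bound follows because $1/r_i-1\le(1/u_i-1)/(2\rho)$.

Take $\Lambda$ from property 2 for the successive values of $Y$. Convexity and (3) give $u_i^2\le\frac{k}{\beta\gamma}\langle\Lambda,A_i\rangle$. By lemma 2, $\sum_iu_i\le k+k\,\mathrm{OPT}_k/\gamma$. If $\Phi(Y)>1$, the left side exceeds $2k$. □

### 4.2 Thinning by age

The age of an item is the number of rounds of the current phase in which it has taken part, including the present one. Its price is $\theta_i=\eta\cdot\mathrm{age}_i$. A round chooses a matrix $\lambda\in\lambda_0+\mathcal K$ and replaces each rate by

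$$p_i'=\min\Big\{p_i,\ \sqrt{\langle\lambda,A_i\rangle/\theta_i}\Big\}.\tag{4}$$

The choice is *legal* if

$$N\big(V(p')-V(p)\big)\le\sum_i\theta_i(p_i-p_i')+\eta M.\tag{5}$$

**Lemma 6.** *A legal choice exists, even without the term $\eta M$.*

*Proof.* For positive definite $\lambda$ define

$$F(\lambda)=\sum_i\min_{0<y\le p_i}\big[\langle\lambda,A_i\rangle(1/y-1/p_i)+\theta_iy\big].$$

The unique minimizers are given by (4). So $F$ is concave and differentiable, with gradient $D=V(p')-V(p)$. Let $\lambda=\lambda_0+\mu$ maximize $F$ over $\lambda_0+\mathcal K$. The first order condition says that $N(D)=\langle\mu,D\rangle$, which is at most $\langle\lambda,D\rangle$. Every item whose rate changes has $\langle\lambda,A_i\rangle=\theta_ip_i'^2$. Therefore

$$\langle\lambda,D\rangle=\sum_i\theta_i\frac{p_i'}{p_i}(p_i-p_i')\le\sum_i\theta_i(p_i-p_i').\qquad\square$$

**Lemma 7 (Thinning).** *The rounds of one phase increase $N(V(p))$ by at most $49\gamma$ in total. If a phase completes $T$ rounds, then $\mathrm{OPT}_k>\gamma$.*

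*Proof.* Let $p_{i,a}$ be the rate of item $i$ after the round in which its age is $a$, and let $p_{i,0}$ be its rate before its first round of the phase. Summation by parts gives

$$\sum_{a\ge1}a\,(p_{i,a-1}-p_{i,a})\le\sum_{a\ge1}p_{i,a-1}.$$

Summed over items, the right side is the sum of the masses at the starts of the rounds, which is at most $T(M+1)$. By (5), the total increase is at most $\eta T(2M+1)\le49\gamma$.

Now suppose that there are $T$ rounds. By lemma 5, at most $M+1+6\rho k$ mass is removed during the phase. A round that ends with mass at most $M/4$ removes more than $M/4$. Hence there are at most $5+\rho=T/2$ such rounds. With $P_i=\sum_{a\ge1}p_{i,a}$, it follows that

$$\sum_iP_i>\frac T2\cdot\frac M4=3THk .$$

Let $\Lambda$ be the sum of the $T$ chosen matrices, so that $\Lambda\le2TN$. By (4), the matrix used when item $i$ has age $a$ satisfies $\langle\lambda,A_i\rangle\ge\eta a\,p_{i,a}^2$. Cauchy–Schwarz gives

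$$P_i^2\le H\sum_aa\,p_{i,a}^2\le\frac H\eta\langle\Lambda,A_i\rangle .$$

So $u_i=P_i/(TH)$ lies in $[0,1]$ and satisfies $u_i^2\le\frac{k}{\gamma T}\langle\Lambda,A_i\rangle$. Lemma 2 yields

$$3k<\sum_iu_i\le k+2k\,\mathrm{OPT}_k/\gamma.\qquad\square$$

Informally, the variance caused by thinning is paid for by the time items spend in memory. An item that stays for a long time must have been favored by many of the chosen matrices, and their sum then shows that the item is expensive for the hindsight design too. The factor $H=O(\log2\rho)$ is the loss in one application of Cauchy–Schwarz.

By lemmas 5 and 7, a phase ends only when $\mathrm{OPT}_k>\gamma$. In particular, the while loop terminates. Each phase adds at most $50\gamma$ to $N(V(p))$, and the targets double. So at any moment of a phase with target $\gamma$,

$$N(V(p))\le100\gamma,\qquad\gamma\le2\,\mathrm{OPT}_k .\tag{6}$$

## 5 Thresholds and unbiasedness

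Sampling independently at the rates $p_i$ would bound the memory only in expectation. We now impose a hard budget with an adaptive threshold.

Give the items independent priorities $R_i\sim\mathrm{Uniform}(0,1)$, and let $B=\lceil6(M+1)\rceil$. Call an item *light* if $p_i\le1/2$. A *step* is an arrival or a round. An arriving item is stored provisionally. After each step $s$:

1. Let the cutoff $c(s)$ be the smaller of 1 and the $(B+1)$-th smallest ratio $R_i/p_i$ among the stored light items. It is 1 if there are at most $B$ of them.
2. Discard every stored light item with $R_i\ge p_i\,c(s)$.

The threshold $\tau_i$ is the minimum of $p_i(s)c(s)$ over the steps at which $i$ is light, and is 1 if there are none. Then $Z_i=1(R_i<\tau_i)$ indicates whether $i$ is stored, and we set $W_i=Z_i/\tau_i$. After each step there are at most $B$ stored light items and at most $2(M+1)$ other items.

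**Lemma 8 (Substitution).** *Let $J$ be a set of at most $B$ items, and let $\tau^J$ be the thresholds obtained when the priorities in $J$ are replaced by 0. Almost surely, all of $J$ is stored if and only if $R_i<\tau_i^J$ for all $i\in J$, and in that case $\tau=\tau^J$. Consequently,*

$$\mathbb E\prod_{i\in J}W_i=1,\qquad \mathrm{Var}(W_i)=\mathbb E\big[1/\tau_i^{\{i\}}\big]-1 .$$

*Proof.* In the modified run every cutoff is positive, since $|J|\le B$. So no item of $J$ is discarded in that run.

Assume either of the two conditions, and suppose that both runs hold the same items before a step. Their lists of ratios differ only in entries belonging to $J$. Under the first condition, the true values of these entries lie below the true cutoff. Under the second, they lie below the modified cutoff. Moving entries within the range below a cutoff does not change it. So the runs have the same cutoff and discard the same items. Induction over the steps proves the first claim. The expectations follow by conditioning on the priorities outside $J$, which determine $\tau^J$. □

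This is the leave-$B$-out condition of [16]. It shows that the weights are unbiased and uncorrelated, and that $\sum_iZ_i(1-\tau_i)\tau_i^{-2}A_i$ is an unbiased estimate of $\Sigma$. The union used in multi-objective sampling need not satisfy this condition for pairs of items [16, section 8.2].

*Proof of theorem 4.* Fix an item $i$ and consider the run with $R_i=0$. For $z\ge1$, the event $c(s)<1/z$ requires at least $B$ items $j\ne i$ with $R_j<p_j(s)/z$.

Rates change only in rounds. So within a phase it is enough to examine at most $T+1$ moments: just before each round, and the end of the phase. These moments are deterministic, and the mass at each is at most $M+1$. A union bound gives, for each phase $f$,

$$\Pr\Big(\max_{s\in f}\frac1{c(s)}>z\Big)\le(T+1)\frac{((M+1)/z)^B}{B!}\le(T+1)(2z)^{-B}\le z^{-B}.$$

Here we used $B\ge2e(M+1)$ and $B\ge144H\ge\log(T+1)$. Integrating shows that the maximum has expectation at most 2.

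Let $p^f$ be the rates at the end of phase $f$, or the present rates if $f$ is the current phase. An item that is light at some step of phase $f$ has $p_i^f\le1/2$. Lemma 8 therefore gives

$$\mathrm{Var}(W_i)\le\sum_{f:\ p_i^f\le1/2}\frac2{p_i^f}\le4\sum_f\Big(\frac1{p_i^f}-1\Big),$$

where the sums run over phases by whose end item $i$ had arrived. Hence $\Sigma\preceq4\sum_fV(p^f)$. By (6),

$$N(\Sigma)\le400\sum_f\gamma_f\le1600\,\mathrm{OPT}_k .$$

The sampler holds $O(M)=O(k\log2\rho)$ records. Running it with $1600k$ in place of $k$ and applying (1) completes the proof. □

## 6 Sampling applications

Since roughness enters only through its logarithm, crude potentials are enough.

**Lemma 9.** *(a) The $\ell_p$ norm of the diagonal has a potential with $\rho\le\lceil4p\rceil$.*

*(b) Every symmetric norm of the eigenvalues has a potential with $\rho=O(\log^52d)$.*

*Proof.* For (a), take $\Phi(V)=\sum_jV_{jj}^p$ and $\alpha=2$. The gradient is diagonal and increases along a chain, so we may take $\Lambda=\nabla\Phi(V_s)$. Hölder's inequality gives $\Lambda\le p\,\Phi(V_s)^{1-1/p}N\le2pN$. Part (b) is proved in the appendix. □

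A symmetric norm of the diagonal reduces to case (b) by replacing each $A_i$ with its diagonal part. Theorem 4 and lemma 9 thus prove theorem 1(a).

The eigenvalue case covers infinitely many queries. With $A_i=x_ix_i^T$, the largest eigenvalue of $\Sigma$ bounds the variance of every subset sum of $\langle y,x_i\rangle$, for every unit vector $y$ chosen independently of the sample.

## 7 Lower bounds

We use one elementary fact repeatedly. If a group of $\nu$ items has expected sample count $\mu$, then convexity gives

$$\sum_i\mathrm{Var}(W_i)\ge\nu^2/\mu-\nu,\tag{7}$$

and uniform independent sampling attains this when $\mu\le\nu$. Also, an item's inclusion probability can only decrease with time.

### 7.1 The streams

Fix $L\ge1$ with $2L\,2^L\le\log d$. The value $L=\lfloor\frac12\log\log d\rfloor$ qualifies because $2L\le2^L$.

The stream is divided into $m=4^L$ consecutive *positions*. A *block* is a dyadic interval of positions with one of the $L$ lengths $2^{L+1},\dots,2^{2L}$. There are $S=2^L-1$ blocks. Write $I^-$ and $I^+$ for the left and right halves of a block $I$.

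A *selection* $j$ picks a position $j_I\in I^-$ for every block. There are at most $m^S\le d$ selections. We use one coordinate for each and leave the other coordinates zero. Given a distinguished selection $s$, define

$$a_t(j)=\#\{I:j_I=t\}\cdot1\big(j_{I'}=s_{I'}\text{ for all blocks }I'\text{ ending before }t\big).$$

Let $\nu\ge\max\{4K,k\}$ be a multiple of $2^d$. Position $t$ delivers $\nu$ vectors with coordinates $\pm\sqrt{a_t(j)}$, using every sign pattern equally often. It delivers nothing if $a_t=0$. The stream up to the end of $I$ does not depend on $s_I$, so $s_I$ may be chosen after examining the sampler's inclusion probabilities at that time.

Let $v_t$ be the sum of $\mathrm{Var}(W_i)$ over position $t$. The diagonal of $\Sigma$ is

$$\Sigma_{jj}=\sum_Iv_{j_I}\cdot1\big(j\text{ agrees with }s\text{ on all blocks ending before }j_I\big).\tag{8}$$

In particular, the loss is at least $\Sigma_{ss}=\sum_Iv_{s_I}$.

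**Lemma 10.** *For every $s$, and for both criteria in theorem 1(b), $0<\mathrm{OPT}_k\le4Lm\nu^2/k$.*

*Proof.* Positivity holds because the stream has more than $k$ items. Give every position expected count $k/(2m)$, and add $k/(2S)$ to position $s_I$ for each block $I$. Sample uniformly within positions. The sign patterns make $\Sigma$ diagonal, so the two criteria agree.

In (8), the terms with $j_I=s_I$ total at most $2S^2\nu^2/k\le2m\nu^2/k$. If $j\ne s$, let $t^*$ be the earliest right endpoint of a block on which they disagree. A nonzero term with $j_I\ne s_I$ has $j_I\le t^*\le\max I$, so $I$ contains $t^*$. There are at most $L$ such blocks, and each contributes at most $2m\nu^2/k$. □

### 7.2 Arbitrary samplers

*Proof of theorem 1(b).* Let $\mu(I)$ be the expected number of records from $I^-$ held at the end of $I$. Choose $s_I$ to be the position of $I^-$ with the smallest expected count at that time. This count is at most $\mu(I)/|I^-|$, and it is at most $K\le\nu/2$. By (7),

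$$v_{s_I}\ge\frac{\nu^2|I^-|}{2\mu(I)} .$$

Fix a position $t$. The blocks with $t\in I^+$ have disjoint left halves. After position $t$, each of these halves still has expected count at least $\mu(I)$. Hence $\sum_{I:\,t\in I^+}\mu(I)\le K$. Summing over $t$ gives

$$\sum_I|I^-|\,\mu(I)\le mK .$$

Since $\sum_I|I^-|=Lm/2$, Cauchy–Schwarz yields

$$\Sigma_{ss}\ge\frac{\nu^2}2\cdot\frac{(Lm/2)^2}{mK}=\frac{L^2m\nu^2}{8K}.$$

By lemma 10, the loss is at least $Lk/(32K)$ times $\mathrm{OPT}_k$.

For the $\ell_p$ criterion, use only $2^{\lfloor p\rfloor}$ coordinates. On these, the $\ell_p$ norm and the maximum differ by a factor of at most 2. □

### 7.3 Restricted samplers

Two features of our sampler may seem unattractive. It depends on the order of arrival, and it changes the relative importance of old items. Neither can be avoided.

**Theorem 11.** *Let the criterion be the largest diagonal entry. Suppose a one-pass sampler holds at most $K$ records in expectation at all times and always has loss at most $\mathrm{OPT}_k$.*

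*(a) If its inclusion probabilities depend only on the set of items, then $K\ge k\lfloor\sqrt d\rfloor/4$.*

*(b) Suppose each item receives on arrival a weight $w_i$, determined by the stream so far, and $w_i\le w_j$ implies that the final inclusion probability of $i$ is at most that of $j$. Then $K=\Omega(k\log d/(\log\log d)^2)$.*

*Proof.* (a) We use an averaging argument like those for cross-monotone cost sharing [10]. Adding items to a set cannot raise an inclusion probability, since they may be placed last.

Let $D=\lfloor\sqrt d\rfloor$ and $\nu\ge\max\{2K,k\}$. For each $(j,b)\in[d]\times[D]$, create a group of $\nu$ items with matrix $e_je_j^T$. For $g:[d]\to[D]$, let $X(g)$ consist of the $d$ groups $(j,g(j))$. Let $X(g,j)$ be $X(g)$ together with all the groups $(j,b)$.

Choose $g,j,b$ independently and uniformly, and let $g'$ be $g$ with its value at $j$ replaced by $b$. Then $X(g')\subseteq X(g,j)$, and $g'$ is independent of $j$. So the expected count of group $(j,b)$ in $X(g,j)$ is at most $K/d$ on average. For some $g$ and $j$, the $D\nu$ items of coordinate $j$ therefore have expected count at most $DK/d$. By (7), the loss is at least $Dd\nu^2/(2K)$.

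On the same set, giving count $k/2$ to coordinate $j$ and $k/(2d)$ to each other coordinate shows that $\mathrm{OPT}_k\le2d\nu^2/k$. Comparing the two bounds proves (a).

(b) Use the streams of section 7.1 with the largest admissible $L$. Let $s_I$ be the position of $I^-$ whose $(\nu/2)$-th smallest weight is least. Let $\pi$ be the final inclusion probability of the item with that weight, and let $\mu'(I)$ be the final expected count of $I^-$.

Every position of $I^-$ has $\nu/2$ items with probability at least $\pi$. Thus $\mu'(I)\ge|I^-|\nu\pi/2$, and $\pi\le2K/\nu\le1/2$. Position $s_I$ has $\nu/2$ items with probability at most $\pi$, so

$$v_{s_I}\ge\frac{\nu}{4\pi}\ge\frac{\nu^2|I^-|}{8\mu'(I)}.$$

The $2^{L-1}$ shortest blocks are disjoint, so their values $\mu'(I)$ sum to at most $K$. Hence $\Sigma_{ss}\ge2^Lm\nu^2/(32K)$. Lemma 10 gives $K\ge k2^L/(128L)$, which is the stated bound. □

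Part (a) covers multi-objective sampling, and priority sampling with any weight computed from the item alone. Part (b) covers priority sampling with weights computed deterministically from the entire past.

## 8 Algorithms

The entry rule keeps a single matrix $Y$. A round solves one convex program, after which each stored item updates its own rate by (4). As described, however, that program and the mass involve the matrices of discarded items. A small summary can replace them.

**Theorem 12 (Side information).** *Suppose upper bounds $n$ on the length of the stream and $\Delta$ on $\max_iN(A_i)/\min_iN(A_i)$ are known. Then the sampler of theorem 4 can be implemented with the same guarantees, keeping $A_i$ and $O(1)$ numbers with each stored record, and $\mathrm{poly}(d,\log n\Delta)$ further numbers, independent of $k$. We assume exact real arithmetic and access to $N$, $\mathcal K$ and $\Phi$, and we do not bound the running time.*

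*Proof.* See the appendix. □

## 9 Conclusion

We have determined, up to constants, what a sampler pays for not knowing its data when it must control the worst of $d$ variances or the worst direction in $d$ dimensions. The price is a factor $\log\log d$ in stored records. The sampler that attains it keeps the main convenience of adaptive threshold sampling: its weights are unbiased and uncorrelated, and its variance can be estimated as for an independent sample.

The step most likely to be useful elsewhere is lemma 7. Charging for memory in proportion to age turns the overhead of an irrevocable rule into the logarithm of that overhead.

Our constants are large, and we have made no attempt to reduce them. We do not know whether the side information can be kept small in polynomial time. Finally, our criteria are fixed in advance. They allow any known scaling of the objectives, but do not cover errors measured relative to totals that are unknown until the stream ends.

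## A Proofs

### Proof of lemma 9(b)

Let $\sigma_1\ge\dots\ge\sigma_d$ be the eigenvalues of $V$. Let $c_r$ be the norm of a vector with $r$ ones and all other entries zero, and let $\mathcal D$ be the set of powers of two that are at most $d$. Symmetry and monotonicity of the norm give

$$\frac{c_r}r(\sigma_1+\dots+\sigma_r)\le N(V)\le\sum_{r'\in\mathcal D}c_{r'}\sigma_{r'}.\tag{9}$$

For the first inequality, average the top $r$ eigenvalues. For the second, group the eigenvalues with indices in $[r',2r')$.

Put $\psi(x)=\ln(1+e^x)$ and define

$$g_r(V)=\mathrm{tr}\,\psi\big(c_rV-(\ln d)I\big),\qquad\Phi(V)=\sum_{r\in\mathcal D}\frac{g_r(V)-g_r(0)}r .$$

Each $g_r$ is smooth, convex and monotone, and $0<g_r(0)\le1$.

*Property 1.* If $\Phi(V)\le2$, then $g_r(V)\le3r$. Since $\psi(x)\ge\max\{x,0\}$, this implies $c_r\sigma_r\le3+\ln d$. By (9), we may take $\alpha=|\mathcal D|(3+\ln d)$.

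*Property 2.* Fix a chain, put $V_0=0$, and fix $r\in\mathcal D$. Let

$$Y_t=c_rV_t-(\ln d)I,\qquad X_t=\psi'(Y_t)^{1/2},\qquad g(t)=g_r(V_t)\in(0,3r].$$

The contribution of $r$ to $\nabla\Phi(V_t)$ is $(c_r/r)X_t^2$. These matrices need not increase with $t$, so we construct a common majorant. We first show that

$$\|X_t-X_s\|_F^2\le g(t)-g(s)\qquad(s\le t).\tag{10}$$

The quantity $\psi(x)-\psi(y)-\psi'(y)(x-y)$ is the relative entropy of $\mathrm{Bernoulli}(\psi'(y))$ with respect to $\mathrm{Bernoulli}(\psi'(x))$. Relative entropy dominates squared Hellinger distance, so this quantity is at least $(\sqrt{\psi'(x)}-\sqrt{\psi'(y)})^2$.

Apply this to every eigenvalue $x$ of $Y_t$ and every eigenvalue $y$ of $Y_s$. Weight each pair by the squared inner product of the corresponding orthonormal eigenvectors, and sum. The result is

$$\|X_t-X_s\|_F^2\le g(t)-g(s)-\langle\psi'(Y_s),Y_t-Y_s\rangle .$$

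The last inner product is nonnegative, which proves (10).

Let $J=\lceil\log4d^2\rceil$. For $h=0,\dots,J$, divide $[0,4r)$ into $2^h$ equal cells. Let $t_h$ be the first index whose value of $g$ lies in the same level $h$ cell as $g(t)$. Then $t_0=0$, and

$$X_t=X_0+\sum_{h=1}^J(X_{t_h}-X_{t_{h-1}})+(X_t-X_{t_J}).\tag{11}$$

We have $X_0^2\preceq I/d$. The cells of level $J$ have width at most $1/d$, so (10) also gives $(X_t-X_{t_J})^2\preceq I/d$.

As $t$ varies, each cell of level $h-1$ produces at most one pair $(t_{h-1},t_h)$ of distinct indices, and both values of $g$ lie in that cell. By (10), the differences $E=X_{t_h}-X_{t_{h-1}}$ from the distinct pairs of one level have total squared Frobenius norm at most $4r$. Applying Cauchy–Schwarz to (11) gives, for every $t$,

$$X_t^2\preceq G:=(J+2)\Big(\frac2dI+\sum_EE^2\Big),\qquad\mathrm{tr}\,G\le4r(J+2)^2,$$

where the sum runs over the distinct pairs of all levels.

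We also have $0\prec X_t^2\preceq I$. Inverting these two upper bounds and averaging shows that $X_t^2\preceq\Lambda_r:=2(G^{-1}+I)^{-1}$, which is twice a parallel sum [1]. This matrix satisfies $\Lambda_r\preceq2I$ and $\mathrm{tr}\,\Lambda_r\le8r(J+2)^2$. Therefore, for every PSD $V$,

$$\langle\Lambda_r,V\rangle\le8(J+2)^2(\sigma_1+\dots+\sigma_r).$$

By (9), the matrix $\Lambda=\sum_r(c_r/r)\Lambda_r$ satisfies property 2 with $\beta=8(J+2)^2|\mathcal D|$. Thus $\alpha\beta=O(\log^52d)$. □

### Proof of theorem 12

Throughout, "polynomial" means polynomial in $d$ and $\log n\Delta$. We may assume $\rho\le2d$, since otherwise the linear potential is better. We have $\mathrm{OPT}_k\le n^2\max_iN(A_i)$, so by (6) there are $O(\log 2n\Delta)$ phases. The total number of rounds is therefore polynomial, and so is $\sum_ir_i/k$ by lemma 5.

*Restricting the choices.* The choice $\lambda$ is legal if and only if

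$$\max_{\mu\in\mathcal K}\sum_ie_i(\lambda,\mu)\le\eta M,\qquad e_i=\langle\mu,A_i\rangle\Big(\frac1{p_i'}-\frac1{p_i}\Big)-\theta_i(p_i-p_i').$$

Put $\zeta=p_i'/p_i$ and $y=\langle\mu,A_i\rangle/\langle\lambda,A_i\rangle$. By (2), $y\in[0,d]$. By (4),

$$e_i=\theta_ip_i(1-\zeta)(y\zeta-1).$$

In particular, $|e_i|\le d\eta Tr_i$.

Let $\mathcal N\subset\mathcal K$ be a net such that every $\mu\in\mathcal K$ has some $\mu'\in\mathcal N$ with $-\varepsilon\lambda_0\preceq\mu-\mu'\preceq\varepsilon\lambda_0$. By (2), we can take $\log|\mathcal N|=O(d^2\log(d/\varepsilon))$. For example, project a grid onto $\mathcal K$ in coordinates where $\lambda_0=I$. This net can be enumerated without being stored.

Moving $\mu$ to $\mathcal N$, or $\lambda$ to $\lambda_0+\mathcal N$, changes $\zeta$ by $O(\varepsilon)$ and $y$ by $O(\varepsilon d)$, because $\lambda\succeq\lambda_0$. So it changes $\sum_ie_i$ by $O(\varepsilon d\,\eta TM)$. Take $\varepsilon$ to be a small constant multiple of $1/(dT)$, so that each such change is at most $\delta=\eta M/4$.

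*The summary.* Stamp each item with the number of rounds that preceded its arrival. A *history* lists, for each round so far, its matrix in $\lambda_0+\mathcal N$ and its phase number. The first target, the history, and the triple $(A_i,r_i,\text{stamp})$ determine all rates and prices of item $i$. The first target is known after $2k$ items, all of which are still stored, so the summary can be started then.

For every possible history and every $\mu\in\mathcal N$, consider two functions of the triple. One is the resulting value of $p_i/r_i$. The other is $e_i/(d\eta Tr_i)$ for the last round of the history. Set each to zero on triples for which it is undefined. These functions form a family $\mathcal F$ with values in $[-1,1]$, and $\log|\mathcal F|$ is polynomial.

Give triple $i$ weight $r_i$, and summarize the weighted stream by deterministic merge and reduce, as in [4]. By Hoeffding's inequality, any weighted set can be replaced by $O(\xi^{-2}\log2|\mathcal F|)$ points of the same total weight, changing each sum over $\mathcal F$ by at most $\xi$ times that weight. Exhaustive search finds such a replacement. Merging buffers as in a binary counter keeps $O(\log 2n)$ buffers, and has total error $O(\xi\log2n)\sum_ir_i$. An inverse polynomial $\xi$ therefore gives the mass to within $M/4$, and every sum $\sum_ie_i(\lambda,\mu)$ over the nets to within $\delta$.

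*Running the sampler.* Run a round whenever the estimated mass exceeds $3M/4$. A round then always occurs when the mass exceeds $M$, and never when it is at most $M/2$.

In a round, choose $\lambda\in\lambda_0+\mathcal N$ to minimize the estimate of $\max_{\mu\in\mathcal N}\sum_ie_i(\lambda,\mu)$. By lemma 6, some net point has true maximum at most $\delta$, and hence estimated maximum at most $2\delta$. The chosen matrix therefore has true maximum at most $3\delta$ over $\mathcal N$, and at most $4\delta=\eta M$ over $\mathcal K$. So it is legal.

The rates remain deterministic functions of the stream, and sections 4 and 5 apply unchanged. □
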